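# Calmness modulus and the best optimal basis of a linear program

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a unique solution of a linear program, the calmness modulus of the argmin mapping is known to be at most the largest norm of the inverse of an optimal basis matrix. We ask whether a small calmness modulus forces at least one optimal basis to have a small inverse. For $p\ge2$ variables and $m$ active constraints, we show that the worst ratio between the smallest such norm and the calmness modulus has order exactly $m^{\lfloor p/2\rfloor-1}$ when $p$ is fixed. We also give matching estimates when $p$ grows. The ratio is bounded by an absolute constant for $p\le3$, even for semi-infinite programs. It is unbounded for every $p\ge4$, and it can be exponential in $p$ with only $3p$ constraints. Consequently, from dimension four on, no bounded number of constraints suffices to preserve the modulus up to a constant factor.

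## 1. Introduction

Consider the family of linear programs

$$
P(c,b):\qquad \text{minimize } c'x\quad\text{subject to } a_t'x\le b_t,\quad t\in T. \tag{1}
$$

Here $x,c\in\mathbb R^p$ with $p\ge2$, the index set $T$ is compact Hausdorff, $t\mapsto a_t$ is a fixed continuous function, and $b\in C(T,\mathbb R)$. We fix any norm $\|\cdot\|$ on $\mathbb R^p$, with dual norm $\|\cdot\|_*$, and put $\|(c,b)\|=\max\{\|c\|_*,\|b\|_\infty\}$. Let $\mathcal S(c,b)$ be the optimal set of (1). When $\mathcal S(\bar c,\bar b)=\{\bar x\}$, the *calmness modulus*

$$
\kappa:=\operatorname{clm}\mathcal S((\bar c,\bar b),\bar x)
$$

is the infimum of the constants $\gamma$ such that $\|x-\bar x\|\le\gamma\|(c,b)-(\bar c,\bar b)\|$ for all $(c,b)$ near $(\bar c,\bar b)$ and all $x\in\mathcal S(c,b)$ near $\bar x$.

Let $T_0=\{t\in T: a_t'\bar x=\bar b_t\}$ be the set of active indices, and let $A_D$ be the matrix with rows $a_t'$, $t\in D$. A *KKT set* is a finite $D\subset T_0$ with $-\bar c\in\operatorname{cone}\{a_t:t\in D\}$. An *optimal basis* is a KKT set with $|D|=p$ and $A_D$ nonsingular. We write $\mathcal T$ for the family of optimal bases and put $\|A_D^{-1}\|=\max_{\|y\|_\infty\le1}\|A_D^{-1}y\|$.

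For finite $T$, Cánovas, Kruger, López, Parra and Théra [9, Theorem 13] proved that

$$
\kappa\le\max_{D\in\mathcal T}\|A_D^{-1}\|. \tag{2}
$$

In their Example 2 the four optimal bases have inverse norms $\sqrt{17}$, $\sqrt5$, $\sqrt{17}/3$ and $1$, while $\kappa=\sqrt5$. Thus the other active constraints can cancel the instability of the worst basis. Can they cancel the instability of *all* the optimal bases at once? That is, how far can $\kappa$ fall below

$$
\beta:=\inf_{D\in\mathcal T}\|A_D^{-1}\|\,?
$$

This paper answers that question. Throughout,

$$
k:=\lfloor p/2\rfloor-1 .
$$

Let $\Gamma(p,m)$ be the supremum of $\beta/\kappa$ over the finitely constrained programs in $(\mathbb R^p,\|\cdot\|)$ with a unique solution and at most $m$ active constraints. We prove that, for every norm and every $m\ge3p$,

$$
\frac1{4p}\Big(\frac mp\Big)^{k}\ \le\ \Gamma(p,m)\ \le\ 1000\,p^5\binom mk . \tag{3}
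$$

Exact point-based formulas for the calmness modulus of a finite program were obtained in [6] and, without uniqueness, in [7]. They are used in [3] to compute the Hoffman constant of the argmin mapping. In our setting they say that $1/\kappa$ is the largest radius of a dual ball centered at the origin and contained in all the polytopes $\operatorname{co}\{a_t,\,t\in T_0;\ -a_t,\,t\in D\}$, with $D$ a KKT set. These polytopes involve every active constraint, whereas $\|A_D^{-1}\|$ is governed by the smaller polytope $\operatorname{co}\{\pm a_t,\,t\in D\}$. We know of no earlier lower estimate of $\kappa$ in terms of $\beta$.

The closest result in spirit is the quantitative Steinitz theorem [2, 12]. It implies that a linear inequality system with a single solution has a subsystem of at most $2p$ inequalities with the same solution, whose calmness modulus is larger by at most a factor depending on $p$. We show that the analogue for optimal solutions fails when $p\ge4$.

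Section 2 collects the tools. Sections 3 and 4 prove the right and left inequalities in (3), respectively. Section 5 treats semi-infinite programs, Section 6 gives two examples, and Section 7 summarizes the results.

## 2. Preliminaries

We always assume that $\bar x$ is feasible for $P(\bar c,\bar b)$ and that

$$
-\bar c\in\operatorname{int}\operatorname{cone}\{a_t:t\in T_0\}. \tag{4}
$$

This implies $\mathcal S(\bar c,\bar b)=\{\bar x\}$, and is equivalent to it for finite $T$. Under the Slater condition, (4) is equivalent to uniqueness together with $\kappa<\infty$ [4, Theorem 3]. The Slater condition is not required below.

For finite $T$ we use two known facts. The modulus $\kappa$ is finite, by (2). It is also unchanged if $c$ is held fixed at $\bar c$ [9, Theorem 7].

The first lemma is a directional form of [9, Theorem 6]. We include its short proof.

**Lemma 1.** *Suppose $\kappa<\infty$. For every KKT set $D$ and every $v\in\mathbb R^p$,*

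$$
\|v\|\le\kappa\,h_D(v),\qquad h_D(v):=\max\{0;\ a_t'v,\ t\in T_0;\ -a_t'v,\ t\in D\}.
$$

*In particular, $\kappa>0$.*

*Proof.* For $\varepsilon>0$ put $x=\bar x+\varepsilon v$ and

$$
\delta=\max\{0;\ a_t'x-\bar b_t,\ t\in T;\ \bar b_t-a_t'x,\ t\in D\},\qquad b_t=\max\{a_t'x,\ \bar b_t-\delta\}.
$$

Then $b$ is continuous and $\|b-\bar b\|_\infty\le\delta$. The point $x$ is feasible for $b$ and all indices of $D$ are active, so $x\in\mathcal S(\bar c,b)$. By Danskin's theorem, $\delta/\varepsilon\to h_D(v)$ as $\varepsilon\downarrow0$. The definition of $\kappa$ gives the claim. ∎

The next lemma combines McMullen's upper bound theorem [15] with the sampling argument of Clarkson and Shor [11].

**Lemma 2.** *Consider at most $n$ linear inequalities on an affine space of dimension $d\le n$.*

*(i) Their solution set has at most $2\binom n{\lfloor d/2\rfloor}$ vertices.*

*(ii) There are at most $6(d+1)\binom n{\lfloor d/2\rfloor}$ pairs $(t,x)$ such that $x$ violates inequality $t$ and is a vertex of the solution set of the other inequalities.*

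*Proof.* Both statements are clear for $d=0$, so let $d\ge1$.

(i) Suppose the solution set has a vertex and has dimension $j\ge1$. One more inequality turns it into a $j$-polytope without removing any vertex. By the upper bound theorem, a $j$-polytope with at most $n+1$ facets has at most

$$
\binom{n+1-\lceil j/2\rceil}{\lfloor j/2\rfloor}+\binom{n-\lfloor j/2\rfloor}{\lceil j/2\rceil-1}\le2\binom n{\lfloor d/2\rfloor}
$$

vertices.

(ii) Delete each inequality independently with probability $1/(d+1)$. Given a pair $(t,x)$, choose $d$ active inequalities that determine $x$. If these survive and $t$ is deleted, then $x$ is a vertex of the resulting polyhedron. This event has probability

$$
\frac1{d+1}\Big(\frac d{d+1}\Big)^d\ge\frac1{3(d+1)}.
$$

Since $x$ determines $t$, the claim follows from (i) by taking expectations. ∎

Finally, Auerbach's lemma provides a basis $\ell_1,\dots,\ell_p$ of $\mathbb R^p$ such that

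$$
\max_j|\ell_j'x|\le\|x\|\le\sum_{j=1}^p|\ell_j'x|\qquad\text{for all }x\in\mathbb R^p. \tag{5}
$$

## 3. Lower bound on the calmness modulus of finite programs

**Theorem 3.** *Let $T$ be finite, let $\mathcal S(\bar c,\bar b)=\{\bar x\}$, and put $m=|T_0|$. Then*

$$
\min_{D\in\mathcal T}\|A_D^{-1}\|\le1000\,p^5\binom mk\,\operatorname{clm}\mathcal S((\bar c,\bar b),\bar x).
$$

The optimal solution is a piecewise linear function of $b$, and its slopes are the matrices $A_D^{-1}$. A bounded function whose slopes are all large must cross some level many times. We identify these crossings with vertices of a polyhedron and count them for a random right-hand side. To obtain the correct exponent, we first force two fixed constraints into the basis, which lowers the dimension of that polyhedron.

Random right-hand sides were used by Kelner and Spielman [13] to control shadows of polytopes. Choosing weights to avoid flat simplices is the idea behind sliver exudation [10].

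### 3.1. Forcing two constraints into the basis

Write $T_0=\{1,\dots,m\}$. There are finitely many cones generated by subsets of $\{a_t:t\in T_0\}$, and all are closed. By (4), we can therefore choose $g\in\operatorname{cone}\{a_t:t\in T_0\}$ near $-\bar c$ with two properties:

- every such cone that contains $g$ also contains $-\bar c$;
- $g$ lies in no proper subspace spanned by some of the $a_t$.

For $b\in\mathbb R^m_+$, the program

$$
\text{maximize } g'x\quad\text{subject to } a_t'x\le b_t,\quad t\in T_0,
$$

is feasible and bounded. By Carathéodory's theorem and the choice of $g$, at any solution $g$ is a combination of $p$ independent active rows with positive multipliers. Hence the solution $x(b)$ is unique. We call any such set of $p$ indices a *basis for $b$*. Every basis for $b$ belongs to $\mathcal T$, and Lemma 1 gives

$$
\|x(b)\|\le\kappa\|b\|_\infty. \tag{6}
$$

**Lemma 4.** *Put $K=3p^2+2p-2$ and $F=\{3,\dots,m\}$. The indices can be labeled so that $1$ and $2$ belong to every basis for $b$ whenever*

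$$
b_1=p^2,\qquad b_2=3p^2+r,\qquad b_t=K+s+u_t\quad(t\in F), \tag{7}
$$

*with $r,s,u_t\in[0,1]$.*

*Proof.* We start with an observation. Let $b^0,b\in\mathbb R^m_+$, and let $\lambda$ be the multiplier vector of a basis for $b^0$, extended by zeros. Suppose that

$$
b_t\ge b^0_t\ \text{ for all } t\ne j,\qquad \lambda'(b-b^0)<0.
$$

Then $j$ belongs to every basis for $b$. Indeed, the multiplier vector $\nu$ of a basis omitting $j$ would give

$$
g'x(b)=\nu'b\ge\nu'b^0\ge g'x(b^0)=\lambda'b^0>\lambda'b\ge g'x(b).
$$

First take $b^0=(3p^2,\dots,3p^2)$, and give the label $1$ to an index with the largest multiplier. If $b_1=p^2$ and $3p^2\le b_t\le3p^2+2p$ for $t\ne1$, then

$$
\lambda'(b-b^0)\le\lambda_1\big(-2p^2+2p(p-1)\big)<0.
$$

So $1$ belongs to every basis for such $b$. This covers all the vectors (7), as well as $b^1=(p^2,K,\dots,K)$.

Next take a basis for $b^1$, with multiplier vector $\tilde\lambda$. Among its indices other than $1$, give the label $2$ to one with the largest multiplier. For $b$ as in (7),

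$$
\tilde\lambda'(b-b^1)\le\tilde\lambda_2\big(3-2p+2(p-2)\big)<0,
$$

and the observation applies with $j=2$. ∎

### 3.2. Counting crossings

In (7), let $r$, $s$ and the $u_t$ be independent random variables. Take $r$ and $s$ uniform on $[0,1]$, and give each $u_t$ the density $2u$ on $[0,1]$. Let $D=D(b)$ be the first basis for $b$ in some fixed ordering. Since $\|b\|_\infty\le4p^2$, (6) gives

$$
\|x(b)\|\le R:=4p^2\kappa.
$$

**Lemma 5.** *Let $\|\ell\|_*\le1$. Write $\ell=\sum_{t\in D(b)}\mu_ta_t$, and set $\mu_t=0$ for $t\notin D(b)$. Then*

$$
\mathbb E\|\mu\|_1\le1000\,p^4\binom mk\kappa .
$$

*Proof.* We have $\ell'x(b)=\sum_t\mu_tb_t\in[-R,R]$. Let $\theta$ be one of the variables $r,s,u_t$, and fix all the others. A given set of indices is a basis for $b$ on an interval of values of $\theta$, possibly empty. So $[0,1]$ splits into finitely many intervals on which $D(b)$ is constant.

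On each of these intervals $\ell'x(b)$ is affine, with slope $q(\theta)=\sum_t\mu_t\,\partial b_t/\partial\theta$. A change of variable on each interval gives Banach's indicatrix formula: for measurable $\psi\ge0$,

$$
\int_0^1|q(\theta)|\psi(\theta)\,d\theta=\int_{-R}^R\ \sum_{\theta\in Z(\tau)}\psi(\theta)\,d\tau,\qquad Z(\tau):=\{\theta:\ \ell'x(b)=\tau,\ q(\theta)\ne0\}. \tag{8}
$$

*Step 1: the coefficient $\mu_2$.* Take $\theta=r$, so that $q=\mu_2$. If $r\in Z(\tau)$, then $\ell$ and the vectors $a_t$, $t\in D\setminus\{2\}$, are linearly independent. As $1\in D$, the point $x(b)$ is a vertex of

$$
\{x:\ a_1'x=b_1,\ \ell'x=\tau,\ a_t'x\le b_t\ (t\in F)\}.
$$

This polyhedron does not depend on $r$, and its equations define an affine space of dimension $p-2$. The vertex determines $r$, because $a_2'x(b)=b_2$. Lemma 2(i) yields $|Z(\tau)|\le2\binom mk$. By (8),

$$
\mathbb E|\mu_2|\le4R\binom mk. \tag{9}
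$$

*Step 2: the sum $\sigma=\sum_{t\in F}\mu_t$.* Take $\theta=s$, so that $q=\sigma$. If $s\in Z(\tau)$, then $(x(b),s)$ belongs to

$$
\{(x,s)\in\mathbb R^{p+1}:\ a_1'x=b_1,\ a_2'x=b_2,\ \ell'x=\tau,\ a_t'x-s\le K+u_t\ (t\in F)\}.
$$

Since $\sigma\ne0$, the $p$ equations indexed by $D$ and the equation $\ell'x=\tau$ are independent in $\mathbb R^{p+1}$. Hence $(x(b),s)$ is a vertex of this polyhedron, whose three displayed equations define an affine space of dimension $p-2$. As in Step 1,

$$
\mathbb E|\sigma|\le4R\binom mk. \tag{10}
$$

*Step 3: all but one of the coefficients indexed by $F$.* Remove from $D\cap F$, if it is nonempty, an index $i$ with the smallest $u_i$. Let $W$ be the sum of $|\mu_t|$ over the remaining indices of $D\cap F$. We claim that

$$
\mathbb EW\le24(p-2)(p-3)R\binom mk. \tag{11}
$$

For $p\le3$ we have $W=0$, so let $p\ge4$. Then $W\le\sum_{i\in F}W_i$, where

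$$
W_i:=\sum_{t\in F\setminus\{i\}}|\mu_t|\,\mathbf 1\{i\in D,\ u_t\ge u_i\}.
$$

Fix $i$, and condition on $r$, $s$ and $u_i>0$. If $a_1,a_2,a_i,\ell$ are linearly dependent, then $W_i=0$. Otherwise the affine space

$$
H_\tau=\{x:\ a_1'x=b_1,\ a_2'x=b_2,\ a_i'x=b_i,\ \ell'x=\tau\}
$$

has dimension $p-4$. For $t\in F\setminus\{i\}$, let $V_t(\tau)$ be the vertex set of

$$
\{x\in H_\tau:\ a_j'x\le b_j,\ j\in F\setminus\{i,t\}\}.
$$

This set does not depend on $u_t$.

Apply (8) with $\theta=u_t$, $q=\mu_t$ and $\psi(\theta)=2\theta\,\mathbf 1\{i\in D,\ \theta\ge u_i\}$. As in Step 1, each $\theta\in Z(\tau)$ with $\psi(\theta)>0$ gives a vertex $x\in V_t(\tau)$, and this vertex determines $\theta=a_t'x-K-s$. Write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation with respect to $u_t$ alone. For this fixed point $x$,

$$
\psi(\theta)=2\theta\le\frac2{u_i}\,\theta^2=\frac2{u_i}\,\mathbb P_t(b_t<a_t'x).
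$$

Therefore

$$
\mathbb E_t\big[|\mu_t|\,\mathbf 1\{i\in D,\ u_t\ge u_i\}\big]\le\frac2{u_i}\int_{-R}^R\mathbb E_t\big|\{x\in V_t(\tau):\ a_t'x>b_t\}\big|\,d\tau .
$$

For every $b$ and $\tau$, Lemma 2(ii) with $d=p-4$ and $n=m-1$ gives

$$
\sum_{t\in F\setminus\{i\}}\big|\{x\in V_t(\tau):\ a_t'x>b_t\}\big|\le6(p-3)\binom{m-1}{k-1}.
$$

Take expectations over the remaining variables and sum over $t$. Since $\mathbb E[2/u_i]=4$, we obtain $\mathbb EW_i\le48(p-3)R\binom{m-1}{k-1}$. Summing over $i$ proves (11), because $m\binom{m-1}{k-1}=k\binom mk$ and $2k\le p-2$.

*Step 4: the remaining coefficients.* The coefficient removed in Step 3 has absolute value at most $|\sigma|+W$. Hence

$$
\sum_{t\ge2}|\mu_t|\le|\mu_2|+|\sigma|+2W.
$$

From $|\sum_t\mu_tb_t|\le R$ and $0\le b_t\le4b_1$ we get $|\mu_1|\le R/p^2+4\sum_{t\ge2}|\mu_t|$. Together with (9)–(11), these inequalities give

$$
\mathbb E\|\mu\|_1\le\big(41+240(p-2)(p-3)\big)R\binom mk\le240p^2R\binom mk=960\,p^4\binom mk\kappa.\qquad∎
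$$

*Proof of Theorem 3.* Apply Lemma 5 to each vector $\ell_j$ of (5), and call the resulting coefficient vector $\mu^j$. The random basis $D(b)$ is the same for all $j$. For $\|y\|_\infty\le1$,

$$
\|A_{D(b)}^{-1}y\|\le\sum_j|\ell_j'A_{D(b)}^{-1}y|\le\sum_j\|\mu^j\|_1.
$$

Thus $\mathbb E\|A_{D(b)}^{-1}\|\le1000p^5\binom mk\kappa$. Since $D(b)\in\mathcal T$ always, the theorem follows. ∎

## 4. Sharpness of the lower bound

For $p\le3$ the left inequality in (3) is trivial, since a program with exactly $p$ constraints and positive multipliers has $\beta=\kappa$. For $p\ge4$ we build a program whose solution composes $k$ sawtooth functions of bounded height and large slope.

The composition idea is that of Klee and Minty [14] and of the deformed products of Amenta and Ziegler [1]; see also [16]. Two further properties are needed here. The solution must stay bounded when all the right-hand sides are perturbed independently, and every optimal basis must have a large inverse.

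For $i=1,\dots,p$, let $\varepsilon_i>0$ and let $\Phi_i$ be a nonempty finite family of linear forms in $x_1,\dots,x_{i-1}$. Consider the constraints

$$
\varepsilon_i^{-1}\big(\varphi(x)-x_i\big)\le b_{i,\varphi},\qquad i=1,\dots,p,\quad\varphi\in\Phi_i, \tag{12}
$$

with $\bar b=0$ and $\bar x=0$. A *transversal* is a choice of one constraint for each $i$. Its matrix is triangular and nonsingular.

**Lemma 6.** *There is an objective $\bar c$ for (12) such that:*

*(i) every transversal is an optimal basis with positive multipliers;*

*(ii) for every $b$, the unique solution of $P(\bar c,b)$ is given recursively by*

$$
x_i=\max_{\varphi\in\Phi_i}\{\varphi(x)-\varepsilon_ib_{i,\varphi}\}; \tag{13}
$$

*(iii) every KKT set contains a transversal.*

*Proof.* For a transversal $(\varphi_1,\dots,\varphi_p)$, the identity $\bar c'x\equiv\sum_i\nu_i(x_i-\varphi_i(x))$ is equivalent to

$$
\nu_i=\bar c_i+\sum_{l>i}\nu_l\varphi_l(e_i),\qquad i=1,\dots,p,
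$$

where $e_i$ is the $i$th coordinate vector. Choose $\bar c_p,\bar c_{p-1},\dots,\bar c_1$ in this order, each so large that $\nu_i>0$ for all of the finitely many transversals. This proves (i).

The point (13) is feasible and some transversal is active at it. Hence (ii) follows from (i).

Finally, let $D$ be a KKT set, and take $b=0$ on $D$ and $b=1$ elsewhere. Then $0$ solves $P(\bar c,b)$ and its active set is exactly $D$. By (ii), $D$ contains a transversal. ∎

**Theorem 7.** *Let $p\ge4$ and $m\ge3p$. There is a program with at most $m$ constraints and a unique solution such that*

$$
\|A_D^{-1}\|\ge\frac1{4p}\Big(\frac mp\Big)^k\operatorname{clm}\mathcal S((\bar c,\bar b),\bar x)\qquad\text{for every }D\in\mathcal T.
$$

*For the maximum norm, $1/(4p)$ can be replaced by $1/4$.*

*Proof.* We first use the maximum norm. Let $N$ be the even integer with $m/p\le N<m/p+2$, so that $N\ge4$. Put

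$$
\omega_j=\Big(\cos\frac{j\pi}N,\ \sin\frac{j\pi}N\Big)'\quad(1\le j\le2N),\qquad M=\frac{\cos(\pi/N)}{1-\cos(\pi/N)}.
$$

Name the first $2k+2$ variables $z_1,z_2,y_1,w_1,\dots,y_k,w_k$, in this order, and write $z=(z_1,z_2)'$. For $2\le l\le k$ and integers $j$ with $|j|\le N/2$, let

$$
q_{l,j}=jNw_{l-1}-j^2y_1.
$$

We use (12) with the following families.

| Variable | Family of linear forms |
|---|---|
| $z_1$, $z_2$ | $\{0\}$ |
| $y_1$ | $\{\omega_j'z:\ j\text{ even}\}$ |
| $w_1$ | $\{M(\omega_j'z-y_1):\ j\text{ odd}\}$ |
| $y_l$, $l\ge2$ | $\{q_{l,j}/N^2:\ j\text{ even}\}$ |
| $w_l$, $l\ge2$ | $\{q_{l,j}-N^2y_l:\ j\text{ odd}\}$ |

If $p$ is odd, the one remaining variable has the family $\{0\}$. We take $\varepsilon_1=\varepsilon_2=1$ and $\varepsilon_i=\varepsilon$ for $i\ge3$, with $\varepsilon>0$ chosen below. The objective comes from Lemma 6. The number of constraints is $(k+1)(N+1)$, plus one if $p$ is odd. It is at most $p(N+1)/2\le m$.

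*The calmness modulus is at most $3/2$.* Let $\|b\|_\infty\le1$, and first evaluate the recursion (13) at $\varepsilon=0$. Then $\|z\|_2\le\sqrt2$. The maxima of $\omega_j'z$ over even $j$ and over odd $j$ both lie in $[\|z\|_2\cos(\pi/N),\|z\|_2]$. Hence

$$
|w_1|\le M\big(1-\cos(\pi/N)\big)\|z\|_2=\|z\|_2\cos(\pi/N)\le y_1\le\sqrt2.
$$

We show by induction that $|w_l|\le y_1$ and $0\le y_l\le y_1/4$ for $l\ge2$. If $y_1=0$, all these variables vanish. Otherwise $\xi=Nw_{l-1}/(2y_1)$ lies in $[-N/2,N/2]$, and

$$
q_{l,j}=y_1\big(\xi^2-(j-\xi)^2\big).
$$

There is an admissible $j$ of each parity within distance $1$ of $\xi$. So the maxima of $q_{l,j}$ over odd $j$ and over even $j$ both lie in $[y_1(\xi^2-1),y_1\xi^2]$. Their difference is $w_l$, which gives $|w_l|\le y_1$. The even maximum equals $N^2y_l$ and is at least $q_{l,0}=0$, which gives $0\le y_l\le y_1/4$.

Thus $\|x\|_\infty\le\sqrt2$ at $\varepsilon=0$. The recursion is continuous in $(b,\varepsilon)$ on the compact set $[-1,1]^T\times[0,1]$. We may therefore fix $\varepsilon>0$ so that $\|x\|_\infty\le3/2$ whenever $\|b\|_\infty\le1$. The solution is positively homogeneous in $b$, and perturbations of $c$ do not affect the modulus. Hence $\kappa\le3/2$.

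*Every optimal basis has a large inverse.* By Lemma 6, any $D\in\mathcal T$ is a transversal. Let $i$ (even) and $j$ (odd) be its choices for $y_1$ and $w_1$. Take $z$ orthogonal to $\omega_i$ with $\|z\|_2=1$, and set each later variable equal to the form that $D$ selects for it. The resulting point $x$ satisfies

$$
A_Dx=(-z_1,-z_2,0,\dots,0)',\qquad y_1=0.
$$

The odd integer $j-i$ is not a multiple of the even integer $N$. Therefore

$$
|w_1|=M\Big|\sin\frac{(j-i)\pi}N\Big|\ge M\sin\frac\pi N=\cos\frac\pi N\,\cot\frac\pi{2N}\ge\cos\frac\pi4\,\cos\frac\pi8\cdot\frac{2N}\pi\ge\frac{2N}5.
$$

For $l\ge2$, let $i_l$ (even) and $j_l$ (odd) be the choices for $y_l$ and $w_l$. Since $y_1=0$,

$$
w_l=q_{l,j_l}-q_{l,i_l}=(j_l-i_l)Nw_{l-1}.
$$

So $|w_l|\ge N|w_{l-1}|$, and

$$
\|A_D^{-1}\|\ge|w_k|\ge\tfrac25N^k\ge\tfrac14(m/p)^k\kappa.
$$

For an arbitrary norm, carry out the construction in the coordinates $\ell_j'x$. By (5), the lower bound $\frac25N^k$ on $\|A_D^{-1}\|$ still holds, and $\kappa\le3p/2$. ∎

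For $E\subset T$, let $P_E$ be the subproblem that keeps only the constraints indexed by $E$. When $\bar x$ solves it, let $\kappa_E$ be its calmness modulus at $\bar x$.

**Corollary 8.** *For the program of Theorem 7, every subproblem $P_E$ that is solved by $\bar x$ satisfies*

$$
\kappa_E\ge\frac1{4000\,p^6}\Big(\frac m{p\,|E|}\Big)^k\kappa.
$$

*Thus, for fixed $p\ge4$, preserving the modulus up to a fixed factor can require a fixed positive fraction of all the constraints.*

*Proof.* The set $E$ contains a KKT set, and hence a transversal. So $\bar x$ is the unique solution of $P_E$. The optimal bases of $P_E$ belong to $\mathcal T$. Apply Theorem 3 to $P_E$, use $\binom{|E|}k\le|E|^k$, and compare with Theorem 7. ∎

## 5. Lower bound for semi-infinite programs

Now let $T$ be any compact Hausdorff space. The role of the number of constraints is taken by the scale-free quantity

$$
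\chi:=\kappa\max_{t\in T_0}\|a_t\|_* .
$$

**Lemma 9.** *Assume (4) and $\kappa<\infty$. Let $E\subset T_0$ be finite, and suppose every $a_t$, $t\in T_0$, is within dual distance $1/(2\kappa)$ of $\{a_j:j\in E\}$. Then $\bar x$ is the unique solution of $P_E$, and $\kappa_E\le2\kappa$.*

*Proof.* Take a KKT set $D_0$. The finite program

$$
\text{minimize }\bar c'v\quad\text{subject to } a_t'v\le0\ \ (t\in E),\qquad a_t'v\le1\ \ (t\in D_0\setminus E)
$$

is feasible and bounded. Let $v$ be a solution and $D$ its active set, which is a KKT set. We have $a_t'v\ge0$ on $D$ and $a_t'v\le\|v\|/(2\kappa)$ on $T_0$. Lemma 1 gives $\|v\|\le\|v\|/2$, so $v=0$. Hence $D\subset E$, and $\bar x$ solves $P_E$.

Now let $\bar x+v$ solve $P_E$ with objective $\bar c$ and right-hand side $(\bar b_t+d_t)_{t\in E}$. Its active set $D$ is a KKT set, and $h_D(v)\le\|d\|_\infty+\|v\|/(2\kappa)$. Lemma 1 gives $\|v\|\le2\kappa\|d\|_\infty$, which proves both assertions. ∎

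**Theorem 10.** *Assume (4) and $\kappa<\infty$. There is $D\in\mathcal T$ with*

$$
\|A_D^{-1}\|\le2000\,p^5(1+4\chi)^{pk}\,\kappa.
$$

*In particular, for $p\le3$ there is $D\in\mathcal T$ with $\|A_D^{-1}\|\le2000p^5\kappa$.*

*Proof.* Choose $E\subset T_0$ maximal such that the vectors $a_t$, $t\in E$, are at pairwise dual distance greater than $1/(2\kappa)$. Comparing volumes of balls gives $|E|\le(1+4\chi)^p$. By maximality, $E$ satisfies the hypothesis of Lemma 9. Apply Theorem 3 to $P_E$. ∎

**Remark 1.** For $D\in\mathcal T$, a perturbation $d$ of the right-hand side translates the optimal set of $P_D$ by $A_D^{-1}d$. Hence $\kappa_D\le\|A_D^{-1}\|$. So for $p\le3$, some $p$ constraints keep $\bar x$ optimal and increase the modulus by at most an absolute factor, in contrast with Corollary 8.

## 6. Illustrative examples

**Example 1** (The minimum in Theorem 3 cannot be replaced by a maximum). In the Euclidean plane, let $0<\varepsilon<1$ and minimize $x_1$ subject to

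$$
-x_1+\varepsilon x_2\le b_1,\quad -x_1-\varepsilon x_2\le b_2,\quad -x_1+x_2\le b_3,\quad -x_1-x_2\le b_4,
$$

with $\bar b=0$. If $\|b\|_\infty\le1$, then $(1,0)'$ is feasible, so every solution satisfies $|x_2|-1\le x_1\le1$. Hence $\kappa\le\sqrt5$, whereas $\|A_{\{1,2\}}^{-1}\|\ge1/\varepsilon$. The gap in (2) is therefore unbounded already for $p=2$ and $m=4$.

**Example 2** (All bases are unstable in $\mathbb R^4$). Use the maximum norm. For even $N\ge4$, take $\omega_j$ and $M$ as in Section 4, and put $L=12(M+1)$. The nominal program is

$$
\begin{array}{lll}
\text{minimize}&3M(z_1+z_2)+2My+w\\
\text{subject to}&-z_1\le0,\quad -z_2\le0,\\
&L(\omega_j'z-y)\le0&(j\text{ even}),\\
&L(M\omega_j'z-My-w)\le0&(j\text{ odd}).
\end{array}
$$

In the notation of Lemma 6, $\nu_4=1$, $\nu_3=M$ and $\nu_1,\nu_2\ge M$, so its conclusions apply. For $\|b\|_\infty\le1$, each coordinate of (13) differs from its value at $\varepsilon=0$ by at most $(M+1)/L$. Thus $\kappa\le\sqrt2+1/12<3/2$, while each of the $N^2$ optimal bases has $\|A_D^{-1}\|\ge2N/5$.

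Geometrically, $y$ and $y+w/M$ approximate $\|z\|_2$ by means of two interlaced regular $N$-gons. The two approximations differ by $O(N^{-2})$, but their slopes always differ by at least a constant times $N^{-1}$. Here $\chi=O(N^4)$, so some positive power of $\chi$ is necessary in Theorem 10 when $p=4$.

## 7. Concluding remarks

The results compare the calmness modulus $\kappa$ with the best basis constant $\beta$ as follows.

- For $p\le3$, the ratio $\beta/\kappa$ is bounded by an absolute constant, for finite and semi-infinite programs alike.
- For fixed $p\ge4$, its worst value with $m$ active constraints has order exactly $m^{\lfloor p/2\rfloor-1}$.
- For $p\ge4$ we have $k\ge p/5$ and $\binom mk\le(\mathrm em/k)^k$. Hence (3) gives absolute constants $C_1,C_2>0$ such that

$$
\Big(C_1\frac mp\Big)^{\lfloor p/2\rfloor-1}\le\Gamma(p,m)\le\Big(C_2\frac mp\Big)^{\lfloor p/2\rfloor-1}\qquad(p\ge4,\ m\ge3p).
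$$

- In particular, (3) gives $\Gamma(p,3p)\ge3^k/(4p)$, so the gap can be exponential with linearly many constraints.

**Remark 2.** The programs of Theorem 7 satisfy the Slater condition and have no KKT set with fewer than $p$ elements. This is the Nürnberger condition, under which $\mathcal S$ is locally single-valued and Lipschitz [8, Theorem 16]. For finite $T$, its Lipschitz modulus is then the largest inverse norm of an optimal basis [5]. For $b$ near $\bar b$, the optimal bases of $P(\bar c,b)$ belong to $\mathcal T$. Each $D\in\mathcal T$ becomes the only one when the constraints outside $D$ are slightly relaxed. So $\beta$ is the lower limit of the Lipschitz moduli as $b\to\bar b$. Estimate (3) thus measures how much smaller the calmness modulus at a degenerate point can be than the Lipschitz modulus at every nearby point.

We have not optimized the polynomial factors in (3). The exponent of $\chi$ in Theorem 10 comes from a simple covering argument, and its best value for $p\ge4$ remains open.

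## References

[1] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math. 223 (1999), 57–90.

[2] I. Bárány, M. Katchalski and J. Pach, *Quantitative Helly-type theorems*, Proc. Amer. Math. Soc. 86 (1982), 109–114.

[3] J. Camacho, M. J. Cánovas, H. Gfrerer and J. Parra, *Hoffman constant of the argmin mapping in linear optimization*, arXiv:2307.01034.

[4] M. J. Cánovas, A. L. Dontchev, M. A. López and J. Parra, *Isolated calmness of solution mappings in convex semi-infinite optimization*, J. Math. Anal. Appl. 350 (2009), 829–837.

[5] M. J. Cánovas, F. J. Gómez-Senent and J. Parra, *On the Lipschitz modulus of the argmin mapping in linear semi-infinite optimization*, Set-Valued Anal. 16 (2008), 511–538.

[6] M. J. Cánovas, A. Hantoute, J. Parra and F. J. Toledo, *Calmness modulus of fully perturbed linear programs*, Math. Program. 158 (2016), 267–290.

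[7] M. J. Cánovas, R. Henrion, J. Parra and F. J. Toledo, *Critical objective size and calmness modulus in linear programming*, Set-Valued Var. Anal. 24 (2016), 565–579.

[8] M. J. Cánovas, D. Klatte, M. A. López and J. Parra, *Metric regularity in convex semi-infinite optimization under canonical perturbations*, SIAM J. Optim. 18 (2007), 717–732.

[9] M. J. Cánovas, A. Y. Kruger, M. A. López, J. Parra and M. A. Théra, *Calmness modulus of linear semi-infinite programs*, SIAM J. Optim. 24 (2014), 29–48; arXiv:1310.5760.

[10] S.-W. Cheng, T. K. Dey, H. Edelsbrunner, M. A. Facello and S.-H. Teng, *Sliver exudation*, J. ACM 47 (2000), 883–904.

[11] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom. 4 (1989), 387–421.

[12] G. Ivanov and M. Naszódi, *Quantitative Steinitz theorem: a polynomial bound*, Bull. Lond. Math. Soc. 56 (2024), 796–802.

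[13] J. A. Kelner and D. A. Spielman, *A randomized polynomial-time simplex algorithm for linear programming*, Proc. 38th ACM Symposium on Theory of Computing (2006), 51–60.

[14] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, 1972, 159–175.

[15] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika 17 (1970), 179–184.

[16] M. Telgarsky, *Benefits of depth in neural networks*, Proc. 29th Conference on Learning Theory (2016), 1517–1539.
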